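# Distributed Optimization With Both Consensus and Coupling Constraints: A Tight Quartic Lower Bound for Stationary Methods With Minimal Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the fully distributed optimization algorithm (FDOA) of Ran et al. scales with the network when consensus and coupling constraints occur together. We consider convex quadratic problems with $n$ shared variables, $q\ge1$ coupling equalities and a nonsingular optimality system. A method is called stationary if every agent repeats one network-independent update that is differentiable at the origin and stays at rest when the right-hand sides vanish. Its finite memory and its dependence on the local matrices are arbitrary. If such a method computes the primal-dual solution on all cycles, its messages must contain at least $n+q$ numbers. With exactly $n+q$ numbers, it needs $\Omega(\sigma^{-2}\log(1/\epsilon))$ rounds to reach a small error $\epsilon$ on every network with a small spectral gap $\sigma$, even for fixed conditioning. This is $\Omega(m^4)$ on a cycle of $m$ agents, and FDOA attains the bound. We then construct a damped FDOA that sends $q$ more numbers and needs $O(\sigma^{-1}\log(1/(\sigma\epsilon)))$ rounds on these problems. It also converges on the general nonsmooth problem, with local step-sizes and summable subproblem errors. For one coupling equality, one additional scalar per message is therefore necessary and sufficient for a stationary method to beat the quartic bound.

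## I. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected network of $m\ge2$ agents. Ran, Li, Zheng, Li and Tang [1] recently studied the convex problem

$$\underset{x_1,\dots,x_m}{\text{minimize}}\quad\sum_{i=1}^m\big(f_i(x_i)+g_i(R_ix_i)\big)\tag{1a}$$

$$\text{subject to}\quad B_{ij}x_i+B_{ji}x_j=b_{ij},\quad(i,j)\in\mathcal E,\tag{1b}$$

$$h_i(x_i)\le0,\quad i\in\mathcal V,\tag{1c}$$

$$\sum_{i=1}^m(A_ix_i-a_i)=0,\qquad\sum_{i=1}^mC_i(x_i)\le0.\tag{1d}$$

The edge constraints (1b) include consensus, so (1) merges two models that are usually treated separately. The fully distributed optimization algorithm (FDOA) of [1] solves it with fixed step-sizes chosen from local information. FDOA converges under summable subproblem errors, and its squared optimality residual is $o(1/k)$ under geometrically decaying errors. That rate leaves the dependence on the network unspecified, and linear or superlinear rates are listed in [1] as future work. We ask how fast such a unified, locally tuned method can be on a large network.

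The dependence on the spectral gap $\sigma$, which is of order $m^{-2}$ on a cycle, is well understood in several related settings. For smooth, strongly convex consensus problems, network-independent step-sizes give a round complexity of order $\sigma^{-1}$ [2]. Knowledge of the spectrum improves this to the optimal order $\sigma^{-1/2}$ [3], also under coupled and mixed affine constraints [4], [5]. Closest in problem structure is [6], where a shared variable enters the coupling constraint. That work identifies an angle between the constraint families that affects the complexity, and it reaches the order $\sigma^{-1/2}$ with filters built from spectral bounds.

These results and the known structural limitations leave our question open. First, the lower bounds in [3]–[6] allow the method to know the network, so they do not measure the cost of local tuning. Second, the $\Omega(m^2)$ bound of Olshevsky and Tsitsiklis [7] concerns averaging with one stored number per agent, whereas primal-dual methods store more. Third, fixed gains are known to destabilize high-order consensus on large networks [8], and transfer functions characterize convergent time-invariant gradient algorithms [9]. Neither result gives a round complexity for convergent primal-dual methods. We know of no earlier lower bound of order $m^4$ for such a class.

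This paper makes three contributions.

1. For quadratic instances of (1) with $n$ shared variables and $q\ge1$ coupling equalities, we prove a lower bound for all stationary methods that find the primal-dual solution on every cycle (Definition 1). Their messages need at least $n+q$ numbers. At this length they need $\Omega(\sigma^{-2}\log(1/\epsilon))$ rounds for small $\sigma$ and $\epsilon$ (Theorem 1). No oracle or linear-span assumption is made.

2. With suitable local step-sizes and exact subproblems, FDOA matches this bound on every instance of bounded conditioning. Without the coupling constraint, its complexity is $O(\sigma^{-1})$ up to a logarithm (Theorem 3). Combining the two kinds of constraints thus squares the dependence on the network.

3. We add one filter to FDOA, at the cost of one more transmitted number per coupling constraint. On the quadratic problems this restores the order $\sigma^{-1}$, up to a logarithm (Theorem 3). On the general problem (1), convergence and the $o(1/k)$ residual rate are retained under the error conditions of [1] (Theorem 2).

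*Notations*: Norms are Euclidean or spectral, $\mathcal N_i$ is the neighbor set of agent $i$, and $\mathcal P_\Omega$ is the projection onto $\Omega$. The edges carry weights $\chi_{ij}=\chi_{ji}>0$. The Laplacian $(Ly)_i=\sum_{j\in\mathcal N_i}\chi_{ij}(y_i-y_j)$ has smallest positive eigenvalue $\sigma$, and $D=(L/2)^{1/2}$. Both matrices act blockwise on stacked vectors. A network is *normalized* if it is connected and $\sum_j\chi_{ij}\le1$ for all $i$. The local rule $\chi_{ij}=1/\max\{|\mathcal N_i|,|\mathcal N_j|\}$ ensures this inequality, which gives $\|D\|\le1$ and $\sigma\le2$. A *cycle* has $m\ge3$ agents and weights $1/2$, so that $\sigma=1-\cos(2\pi/m)$. The symbol $\lesssim$ hides an absolute constant.

*Organization*: Section II defines the problems, the methods and the damped algorithm. Section III states the bounds, Section IV discusses their scope, and Section V works out an example. Section VI concludes, and the Appendix contains the proofs.

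## II. Problem Development and Algorithm Design

The general problem is considered under the following assumption.

**Assumption 1.** The network is connected. The functions $f_i,g_i$ are proper, closed and convex, and the components of $h_i,C_i$ are real-valued and convex. Problem (1) has a Karush-Kuhn-Tucker (KKT) point.

The solvability and Slater conditions imposed in [1] guarantee such a point.

### A. Quadratic Problems

Our complexity bounds concern the special case

$$\text{minimize}\ \sum_{i=1}^m\Big(\tfrac12x_i^{\rm T}Q_ix_i-c_i^{\rm T}x_i\Big)\quad\text{subject to}\quad x_i=x_j\ \ \forall(i,j)\in\mathcal E,\quad\sum_{i=1}^m(A_ix_i-a_i)=0,\tag{2}$$

where $Q_i\succeq0$, $A_i\in\mathbb R^{q\times n}$ and $q\le n$. The numerical example of [1] also combines consensus with an affine coupling constraint. Put $d=n+q$ and

$$K(Q,A)=\begin{bmatrix}Q&A^{\rm T}\\-A&0\end{bmatrix},\qquad K_i=K(Q_i,A_i),\qquad b_i=\begin{bmatrix}c_i\\-a_i\end{bmatrix}.\tag{3}$$

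The common solution and the coupling multiplier form a vector $X^*=(x^*,s^*)\in\mathbb R^d$ that solves $(\sum_iK_i)X^*=\sum_ib_i$.

Let $\mathcal K$ be the set of matrices $K(Q,A)$ with $Q\succeq0$ and norm at most one. An instance is *admissible* if all $K_i\in\mathcal K$ and $\bar K=\frac1m\sum_iK_i$ is nonsingular. Its condition number is $\kappa=\|\bar K^{-1}\|\ge1$. The set $\mathcal K$ contains the orthogonal matrix

$$J=K\big(\operatorname{diag}(0_q,I_{n-q}),\,[\,I_q\ \ 0\,]\big).$$

### B. Stationary Methods

**Definition 1.** A *stationary method with message length $r$* assigns to each $K\in\mathcal K$ a finite-dimensional state space and four maps $\mathsf I_K,\mathsf M_K,\mathsf F_K,\mathsf O_K$. Each map vanishes at the origin and is differentiable there. On any normalized network, agent $i$ runs

$$\begin{aligned}&\xi_{i,0}=\mathsf I_{K_i}(b_i),\qquad y_{i,k}=\mathsf M_{K_i}(\xi_{i,k})\in\mathbb R^r,\qquad v_{i,k}=-(Ly_k)_i,\\&\xi_{i,k+1}=\mathsf F_{K_i}(\xi_{i,k},v_{i,k}),\qquad X_{i,k}=\mathsf O_{K_i}(\xi_{i,k})\in\mathbb R^d.\end{aligned}\tag{4}$$

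For a given network and admissible matrices, the *convergence time* $k_\epsilon$ is the least integer such that

$$\|X_k-\mathbf 1\otimes X^*\|\le\epsilon\|b\|\qquad\text{for all }k\ge k_\epsilon\text{ and all }\|b\|\le1,\tag{5}$$

where $b$ stacks the vectors $b_i$. The method is *exact on cycles* if $k_\epsilon<\infty$ for every cycle, all admissible matrices and every $\epsilon>0$.

**Remark 1.** The state may contain $b_i$ and any fixed number of past iterates. Its update may depend on $K_i$ in any way. Momentum, extrapolation, local preconditioning and exact local solves are therefore covered. The min-max method of Malitsky and Tam [10] is an example with $r=d$, when it is started at zero with mixing matrix $I-L/2$ and a fixed step-size below $1/4$.

### C. Distributed Algorithm Design

Let $\mathcal C_i(x_i)=(A_ix_i-a_i,\,C_i(x_i))$ and $\Omega=\mathbb R^q\times\mathbb R_+^{q'}$, where $q'$ counts the coupling inequalities. Agent $i$ holds an estimate $s_i$ of the coupling multiplier. We give it one new variable $H_i$ of the same dimension.

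---

**Algorithm 1: Damped FDOA**

**Initialization:** Choose step-sizes $\alpha_i,\beta_i,\delta_i,\eta_i>0$ and starting values $x_{i,0},w_{i,0},u_{i,0},s_{i,0}$ and $\lambda_{ij,0}=\lambda_{ji,0}$. Set $G_{i,0}=H_{i,0}=0$.

**For** $k=0,1,\dots$, each agent $i$ performs the following steps.

1. Exchange $s_{i,k}$ and $t_{i,k}=s_{i,k}-\eta_iH_{i,k}$ with the neighbors, and set
$$G_{i,k+1}=G_{i,k}+\tfrac12(Ls_k)_i,\qquad H_{i,k+1}=H_{i,k}+\tfrac12(Lt_k)_i.$$

2. Form
$$\check x_i=x_{i,k}-\alpha_i\Big(R_i^{\rm T}w_{i,k}+\sum_{j\in\mathcal N_i}B_{ij}^{\rm T}\lambda_{ij,k}\Big),$$
$$\check s_i=s_{i,k}-\eta_i\big(2G_{i,k+1}-G_{i,k}+2H_{i,k+1}-H_{i,k}\big).$$

3. Find a point $x_{i,k+1}$ at which the function
$$f_i(x)+\frac{\|x-\check x_i\|^2}{2\alpha_i}+\frac{\|[u_{i,k}+\delta_ih_i(x)]_+\|^2}{2\delta_i}+\frac{\|\mathcal P_\Omega(\check s_i+\eta_i\mathcal C_i(x))\|^2}{2\eta_i}$$
has a subgradient of norm at most $\varepsilon_{i,k}$.

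4. With $\tilde x_i=2x_{i,k+1}-x_{i,k}$, update
$$u_{i,k+1}=[u_{i,k}+\delta_ih_i(x_{i,k+1})]_+,\qquad s_{i,k+1}=\mathcal P_\Omega\big(\check s_i+\eta_i\mathcal C_i(x_{i,k+1})\big),$$
$$w_{i,k+1}=\operatorname{prox}_{\beta_ig_i^\star}(w_{i,k}+\beta_iR_i\tilde x_i),$$
$$\lambda_{ij,k+1}=\lambda_{ij,k}+\tfrac{\chi_{ij}}2\big(B_{ij}\tilde x_i+B_{ji}\tilde x_j-b_{ij}\big).$$

---

The last update can share its exchange with Step 1 of the next iteration, so each iteration uses one round. Freezing $H=0$ gives FDOA with relaxation parameters $\gamma_i=1$. In that case $w$ and $\lambda$ are the predicted multipliers of [1], and $G_i$ is the signed sum of its edge variables $z$ at agent $i$.

On problem (2), we always run both algorithms on a normalized network, from zero, with exact subproblems and $\alpha_i=\eta_i=1/3$. Then $\sum_jB_{ij}^{\rm T}\lambda_{ij,k}$ is the $i$th block of $\frac12L(x_k+\sum_{l\le k}x_l)$. Write $X=(x,s)$, $\iota H=(0,H)$ and $\mathbf K=\operatorname{blkdiag}(K_i)$, and extend $G$ by a primal block. Algorithm 1 becomes

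$$\begin{aligned}G_{k+1}&=G_k+\tfrac12LX_k,\qquad H_{k+1}=H_k+\tfrac12L\big(s_k-\tfrac13H_k\big),\\(3I+\mathbf K)X_{k+1}&=3X_k+b-(2G_{k+1}-G_k)-\iota(2H_{k+1}-H_k).\end{aligned}\tag{6}$$

Hence FDOA is stationary with $r=n+q$, and Algorithm 1 is stationary with $r=n+2q$.

**Remark 2.** The recursion for $H$ is the standard dynamic average consensus filter [9], [11]. When $s$ varies slowly, $\eta_iH_i$ approximates the deviation of $s_i$ from a weighted network average. Feeding it back penalizes disagreement between distant agents, which a Laplacian penalty weights only by $\sigma$.

## III. Convergence Analysis

### A. Lower Bound

In this subsection $1\le q\le n$, and a stationary method that is exact on cycles is fixed. We first linearize it, as in [7]. By the chain rule, the derivative of $b\mapsto X_k$ at $b=0$ is the output of the method in which the four maps are replaced by their derivatives. Since $X^*$ is linear in $b$, inequality (5) passes to the derivative. Linearization therefore does not increase $k_\epsilon$, and we may assume that all four maps are linear.

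For $K\in\mathcal K$ and $\ell>0$, run a single agent with matrix $K$, data $b'$ and feedback $v_k=-\ell y_k$. Write its output as $E_k^{K,\ell}b'$. Suppose that all agents of a network hold the same nonsingular $K$ and that $b_i=\varphi_ib'$, where $L\varphi=\ell\varphi$. Then $X^*=0$ and $X_{i,k}=\varphi_iE_k^{K,\ell}b'$, so

$$\|E_k^{K,\ell}\|\le\epsilon\qquad\text{for all }k\ge k_\epsilon.\tag{7}$$

As in [9], we work with transfer functions. The transform of a sequence is $\hat u(p)=\sum_{k\ge0}u_k(1+p)^{-k-1}$, continued as a rational function. The first lemma shows that exactness forces the dependence on $K$ to be linear to leading order.

**Lemma 1.** The message length satisfies $r\ge d$. If $r=d$, there are real rational $d\times d$ matrix functions $M$ and $N_K,U_K,V_K$ $(K\in\mathcal K)$, all analytic at $p=0$, such that

$$N_K(0)=K,\qquad U_K(0)=V_K(0)=I,\qquad\det(MN_K)\not\equiv0.$$

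The function $M$ does not depend on $K$. For $0<\ell<3/2$ and $\tau=3\ell/(3-2\ell)$,

$$\hat E^{K,\ell}=\hat E^{K,3/2}+U_K\big(\tau I+pMN_K\big)^{-1}MV_K.\tag{8}$$

*Proof.* See Appendix A.

**Lemma 2.** If $r=d$, then $M(0)$ is nonsingular.

*Proof.* See Appendix B.

By (8), each nonzero eigenvalue $\lambda_0$ of $M(0)K$ produces a pole near $p=-\ell/\lambda_0$. This pole is damped at first order in $\ell$ only if $\operatorname{Re}\lambda_0>0$. No choice of $M(0)$ achieves this for all $K$.

**Lemma 3.** For every nonsingular real $d\times d$ matrix $M$, there is a nonsingular $K\in\mathcal K$ such that $MK$ has an eigenvalue with nonpositive real part.

*Proof.* See Appendix C.

**Theorem 1.** Let $1\le q\le n$, and let a stationary method with message length $r$ be exact on cycles. Then $r\ge n+q$. If $r=n+q$, there are a nonsingular $K\in\mathcal K$ and constants $c,\sigma_0>0$, depending only on the method, with the following property. On every normalized network with $\sigma\le\sigma_0$, the matrices $K_1=\dots=K_m=K$ give

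$$k_\epsilon\ge\frac{c}{\sigma^2}\log\frac c\epsilon\qquad\text{for all }\epsilon>0.$$

In particular, $k_\epsilon=\Omega(m^4\log(1/\epsilon))$ on cycles, for large $m$ and small $\epsilon$.

*Proof.* See Appendix D.

**Remark 3.** The condition number $\|K^{-1}\|$ of the hard instance does not depend on the network. If $n=q$, both $J$ and $-J$ belong to $\mathcal K$, and one of them satisfies Lemma 3. One can then take $\kappa=1$.

### B. Upper Bounds

We first treat the general problem. Write $G_k=Dz_k$ and $H_k=D\nu_k$, where $z_0=\nu_0=0$ and

$$z_{k+1}=z_k+Ds_k,\qquad\nu_{k+1}=\nu_k+D(s_k-\eta D\nu_k).$$

Step-sizes without an index denote diagonal matrices. Let $f,g,R,h,\mathcal C$ collect the local terms, let $Bx=b_{\mathcal E}$ stack (1b), and let $N_+,N_\Omega$ be the normal cones of the multiplier sets. For $\psi=(x,w,\lambda,u,s,z,\nu)$, define

$$\mathcal T_0\psi=\begin{pmatrix}\partial_x\big[f(x)+u^{\rm T}h(x)+s^{\rm T}\mathcal C(x)\big]+R^{\rm T}w+B^{\rm T}\lambda\\\partial g^\star(w)-Rx\\b_{\mathcal E}-Bx\\N_+(u)-h(x)\\N_\Omega(s)-\mathcal C(x)+D(z+\nu)\\-Ds\\D\eta D\nu-Ds\end{pmatrix}.\tag{9}$$

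Up to a change of variables, the first six blocks form the first-order condition of [1].

**Theorem 2.** Let Assumption 1 hold. Suppose that every agent satisfies $\sum_k\varepsilon_{i,k}<\infty$ and

$$\alpha_i^{-1}>\beta_i\|R_i\|^2+\sum_{j\in\mathcal N_i}\chi_{ij}\|B_{ij}\|^2,\qquad\eta_i^{-1}\ge3\sum_{j\in\mathcal N_i}\chi_{ij}.\tag{10}$$

Then the iterates $\psi_k$ of Algorithm 1 converge to a zero of $\mathcal T_0$, whose first block solves (1). If the tolerances $\varepsilon_{i,k}$ decay geometrically, then $\operatorname{dist}^2(0,\mathcal T_0\psi_k)=o(1/k)$.

*Proof.* See Appendix E.

We now return to an admissible instance of (2). Write $G=DY$ and $H=D\nu$ in (6), with $Y$ and $\nu$ in the range of $D$. A fixed point is $(\mathbf 1\otimes X^*,Y^*,0)$, where $DY^*=b-\mathbf K(\mathbf 1\otimes X^*)$. In the rest of this subsection and in Appendices F and G, $\psi=(X,Y,\nu)$ denotes the deviation from this point. It satisfies

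$$\mathcal R(\psi_{k+1}-\psi_k)+\mathcal T\psi_{k+1}=0,\tag{11}$$

where

$$\mathcal T\psi=\begin{pmatrix}\mathbf KX+D(Y+\iota\nu)\\-DX\\\frac13D^2\nu-Ds\end{pmatrix},\qquad\mathcal R\psi=\begin{pmatrix}3X+D(Y+\iota\nu)\\DX+Y\\Ds+\nu-\frac13D^2\nu\end{pmatrix}.$$

Let $\mathcal H$ be the space of complex triples with $Y,\nu$ in the range of $D$. The matrix $\mathcal R$ is symmetric, and $\|D\|\le1$ gives

$$\langle\psi,\mathcal R\psi\rangle\ge\tfrac12\|X\|^2+\|Y+DX\|^2+\tfrac23\big\|\nu+\tfrac32Ds\big\|^2,\qquad\operatorname{Re}\langle\psi,\mathcal T\psi\rangle\ge\tfrac13\|D\nu\|^2.\tag{12}$$

Thus $\|\cdot\|_{\mathcal R}$ and $\|\cdot\|$ are equivalent with absolute constants. Although the filter acts only on the multipliers, it controls the whole state at every frequency.

**Lemma 4.** For every $\psi\in\mathcal H$ and every $\omega\in\mathbb C$ with $|1-\omega|=1$,

$$\|\psi\|\lesssim\frac{\kappa^2}{\sigma}\,\|(\omega\mathcal R+\mathcal T)\psi\|.$$

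*Proof.* See Appendix F.

**Theorem 3.** Consider an admissible instance of (2) with $0\le q\le n$ on a normalized network. Use zero initialization, exact subproblems and $\alpha_i=\eta_i=1/3$, and let $0<\epsilon\le1/4$.

(i) FDOA satisfies $k_\epsilon\lesssim\kappa^2\sigma^{-2}\log(\kappa/\epsilon)$.

(ii) Algorithm 1 satisfies $k_\epsilon\lesssim\kappa^2\sigma^{-1}\log\big(\kappa/(\sigma\epsilon)\big)$.

*Proof.* See Appendix G.

**Remark 4.** The local matrices in Theorem 3 may be different and singular, and the total cost need not be strongly convex. Part (i) matches Theorem 1 in both $\sigma$ and $\epsilon$. For $q=0$ the two algorithms coincide, so part (ii) applies to FDOA when only consensus constraints are present.

## IV. Discussions

*1) Discussions on improving FDOA*: On admissible quadratic problems, FDOA converges linearly. On networks with a small gap, Theorem 1 excludes superlinear convergence and any guarantee better than $\exp(-O(\sigma^2k))$. Other fixed step-sizes, more memory and more local computation cannot change this order, as long as the method stays stationary and exact on cycles with $r=n+q$.

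*2) Discussions on the model*: Theorem 1 uses three restrictions. The same maps are used on all cycles, so the agents do not know $m$. The agents output the multiplier as well as the solution, as FDOA does. Finally, the method is at rest when $b=0$, which excludes clocks and separate protocols for learning the network. Stationarity cannot be dropped, because a clock would let Algorithm 1 split each message over two rounds. The theorem is thus a limitation of fixed-point iterations and not a bound on bandwidth.

The Laplacian form of (4) loses nothing on cycles. Any differentiable update that treats the two neighbors symmetrically has a linearization of that form.

*3) Discussions on the message length*: For $q=1$, the threshold is exact. With at most $n$ numbers, no stationary method is exact on cycles. With $n+1$ numbers, the best order at a fixed small accuracy is $m^4$. With $n+2$ numbers, $O(m^2\log m)$ rounds suffice. For $q\ge2$, we do not determine what happens strictly between $n+q$ and $n+2q$. We also do not claim that Theorem 3(ii) is optimal or that it extends to nonquadratic problems.

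## V. Performance Evaluation

This section compares the two algorithms in closed form. Take $n=q=1$, $Q_i=c_i=0$ and $A_i=1$, so that (2) asks for the average of the $a_i$. Run FDOA on a ring with any common edge step-size $\chi$ and any node step-sizes allowed in [1], that is, $\alpha^{-1},\eta^{-1}>2\chi$.

Let $\Lambda=\chi(1-\cos(2\pi/m))$ be the smallest positive eigenvalue of $D^2$. Substituting a solution proportional to $\mu^k$ in the corresponding eigenspace, and putting $\omega=1-1/\mu$, gives

$$\Big((\alpha^{-1}-\Lambda)\omega+\frac\Lambda\omega\Big)\Big((\eta^{-1}-\Lambda)\omega+\frac\Lambda\omega\Big)+1=0.\tag{13}$$

For $\omega=\mathrm i\vartheta$, this reads

$$\Big(\frac\Lambda\vartheta-(\alpha^{-1}-\Lambda)\vartheta\Big)\Big(\frac\Lambda\vartheta-(\eta^{-1}-\Lambda)\vartheta\Big)=1.$$

Both factors decrease from $+\infty$ and are below one at $\vartheta=\Lambda$, so there is a root in $(0,\Lambda)$. It gives $|\mu|=(1+\vartheta^2)^{-1/2}\ge e^{-\Lambda^2/2}$. This mode needs at least $m^4/(2\pi^4\chi^2)$ iterations to shrink by a factor $e$.

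To see the effect of the filter, put $\mu=1+\Lambda\zeta$ and let $m\to\infty$. Equation (13) tends to $\zeta^{-2}+1=0$, whose roots are imaginary. For Algorithm 1 the limit is

$$\frac1\zeta\Big(\frac1\zeta+\frac1{\zeta+\eta}\Big)+1=0.$$

For $\eta=1/3$, the roots are approximately $-0.169$ and $-0.082\pm1.402\,\mathrm i$. With $\chi=1/2$, these modes shrink by a factor $e$ within about $1.23\,m^2$ iterations for large $m$. The FDOA mode needs at least $2m^4/\pi^4$ iterations, which exceeds two million at $m=100$.

## VI. Conclusion

On quadratic problems with both consensus and coupling constraints, every stationary method that is exact on cycles and uses the shortest possible messages needs order $\sigma^{-2}$ rounds. FDOA is optimal in this class. A filter on the coupling multipliers reduces the order to $\sigma^{-1}$, up to a logarithm, and keeps local step-sizes and convergence on the general problem. The exact message-length threshold for several coupling constraints remains open.

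## Appendix

### A. Proof of Lemma 1

An agent with matrix $K$ and data $b'$ obeys

$$\hat y=\Gamma_K\hat v+\Delta_Kb',\qquad\hat X=\Theta_K\hat v+\Xi_Kb',$$

where the four real rational matrices vanish at $p=\infty$. The feedback $v=-\ell y$ therefore gives

$$\hat E^{K,\ell}=\Xi_K-\Theta_K(\Gamma_K+\ell^{-1}I)^{-1}\Delta_K.$$

Put $Z_K=(\Gamma_K+\frac23I)^{-1}$, $P_K=\Theta_KZ_K$ and $S_K=pZ_K\Delta_K$. These inverses exist as rational matrices, as their values at infinity show. The same holds for the inverses of $\tau I+Z_K$ and of sums of the $Z_K$.

All limits below are taken as $p\downarrow0$. We use two elementary facts. If $u_k\to u$, then $p\hat u(p)\to u$. A rational function with a finite limit at $0$ is analytic there.

On the triangle, $v_i=\frac32(\bar y-y_i)$, where $\bar y$ is the mean message. Hence $\hat v_i=Z_{K_i}(\hat{\bar y}-\Delta_{K_i}b_i)$ and $\sum_i\hat v_i=0$. Let $b_1=b_3=0$ and solve for the output of agent 1. Exactness gives

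$$P_{K_1}(Z_{K_1}+Z_{K_2}+Z_{K_3})^{-1}S_{K_2}\to(K_1+K_2+K_3)^{-1}\tag{14}$$

whenever the sum on the right is nonsingular. The left side has rank at most $r$, so $r\ge d$.

Let $r=d$. By (14) for the triple $(J,J,J)$, the matrices $P=P_J$ and $S=S_J$ are invertible. Define

$$N_K=S^{-1}Z_KP^{-1},\qquad U_K=P_KP^{-1},\qquad V_K=S^{-1}S_K,\qquad T=PS.$$

The left side of (14) equals $U_{K_1}(N_{K_1}+N_{K_2}+N_{K_3})^{-1}V_{K_2}$, and $U_J=V_J=I$. Since $J$ is orthogonal, $2J+K$ is nonsingular for every $K\in\mathcal K$. The triple $(J,J,K)$ gives $2N_J+N_K\to2J+K$. Taking $K=J$ first, we obtain $N_K\to K$ for all $K$. The triples $(K,J,J)$ and $(J,K,J)$ then give $U_K\to I$ and $V_K\to I$.

Since $\ell^{-1}=\frac23+\tau^{-1}$,

$$(\Gamma_K+\ell^{-1}I)^{-1}=Z_K-Z_K(\tau I+Z_K)^{-1}Z_K.$$

Together with $P(\tau I+Z_K)=(\tau I+TN_K)P$, this yields

$$p\hat E^{K,\ell}=p\hat E^{K,3/2}+U_K(\tau I+TN_K)^{-1}TV_K.\tag{15}$$

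The triangle has the Laplacian eigenvalue $3/2$, and the four-cycle has the eigenvalue $1$, for which $\tau=3$. By (7), both $p\hat E^{J,3/2}$ and $p\hat E^{J,1}$ tend to zero. Thus $W=(3I+TN_J)^{-1}T\to0$ by (15), and $T=3W(I-N_JW)^{-1}\to0$. It follows that $M=T/p$ is analytic at $0$, and (15) becomes (8). Finally, $M$ and $N_K$ are products of invertible rational matrices. ∎

### B. Proof of Lemma 2

We use agents whose matrix is zero. Number a cycle by $0,\dots,m-1$. Give agent 0 the matrix $J$ and all other agents the matrix $0$, and put $b_i=\sin(2\pi i/m)\,b'$. This instance is admissible and has $X^*=0$.

By antisymmetry, agent 0 stays at rest. The output of every other agent $i$ is $\sin(2\pi i/m)E_k^{0,\ell}b'$, where $\ell=1-\cos(2\pi/m)$. Hence $E_k^{0,\ell}\to0$, and $\hat E^{0,\ell}$ has no pole with $|1+p|>1$.

Suppose that $\det M(0)=0$. Since $N_0(0)=0$, the function $\det(pMN_0)$ vanishes at $0$ to a finite order greater than $2d$. By Puiseux's theorem [15, Ch. II], the $d$ eigenvalues of $pMN_0$ are convergent power series in $t$, where $p=t^l$ for some integer $l\ge1$. Their product is the determinant. One of them therefore has the form

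$$z(t)=ct^j+O(t^{j+1}),\qquad c\ne0,\quad j>2l.$$

As $\tau\downarrow0$, the equation $z(t)=-\tau$ has $j$ solutions tending to zero. Their arguments approach directions spaced by $2\pi/j<\pi/l$, so one of these directions lies in the open sector $|\arg t|<\pi/(2l)$. For all small $\tau$, the matrix $\tau I+pMN_0$ is thus singular at a point $p_\tau$ with $\operatorname{Re}p_\tau>0$, and $p_\tau\to0$. This is the instability of high-order consensus described in [8].

On a punctured neighborhood of $0$ that does not depend on $\tau$, the function $\hat E^{0,3/2}$ is analytic and $U_0,M,V_0$ are analytic and invertible. By (8), $p_\tau$ is a pole of $\hat E^{0,\ell}$ for large $m$. Since $|1+p_\tau|>1$, this is a contradiction. ∎

### C. Proof of Lemma 3

The claim is invariant under positive scaling of $K$, so we ignore the norm bound. Suppose that it fails. Nonsingular matrices are dense among the $K(Q,A)$ with $Q\succeq0$, because $q\le n$. By continuity, every $MK(Q,A)$ has its spectrum in the closed right half-plane. This spectrum is symmetric about the real axis, so its first two elementary symmetric functions are nonnegative. The trace is positive when $K$ is nonsingular.

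Partition $M$ into blocks $M_{11},M_{12},M_{21},M_{22}$ according to $d=n+q$. Then

$$\operatorname{tr}(MK)=\operatorname{tr}(M_{11}Q)+\operatorname{tr}\big((M_{21}-M_{12}^{\rm T})A^{\rm T}\big).$$

Hence $M_{21}=M_{12}^{\rm T}$, and $M_{11}+M_{11}^{\rm T}$ is positive semidefinite and nonzero.

Write $[u,a]=u^{\rm T}Ma$. Let $u,a\in\mathbb R^n\times\{0\}$, $e\in\{0\}\times\mathbb R^q$ and $t\in\mathbb R$. For $K=uu^{\rm T}+t(ae^{\rm T}-ea^{\rm T})$, the second elementary symmetric function is

$$\tfrac12\big((\operatorname{tr}MK)^2-\operatorname{tr}((MK)^2)\big)=t\,[u,e]\big([a,u]-[u,a]\big)+t^2\big([a,a][e,e]-[a,e]^2\big).$$

It is nonnegative for all $t$. The coefficient of $t$ therefore vanishes identically as a polynomial in $(u,a,e)$, so $M_{12}=0$ or $M_{11}$ is symmetric. Moreover, $[a,e]^2\le[a,a][e,e]$.

We claim that some $A\in\mathbb R^{q\times n}$ satisfies

$$AM_{11}A^{\rm T}\text{ is nonsingular},\qquad\operatorname{ran}M_{12}\subseteq\operatorname{ran}(M_{11}A^{\rm T}).\tag{16}$$

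*Case $M_{12}\ne0$.* Here $M_{11}$ is symmetric and positive semidefinite. If $M_{11}a=0$, then $[a,e]=0$ for all $e$, so $Ma=0$ and $a=0$. Thus $M_{11}\succ0$. Let the rows of $A$ span a $q$-dimensional space containing $M_{11}^{-1}\operatorname{ran}M_{12}$. Then (16) holds.

*Case $M_{12}=0$.* Here $M_{11}$ is nonsingular and not skew-symmetric. If $n\ge2$, it has a compression to a hyperplane $h^\perp$, $\|h\|=1$, with the same two properties. Indeed, the determinant of the compression is $\det M_{11}\cdot h^{\rm T}M_{11}^{-1}h$, which is nonzero for a dense set of $h$. The compression is not skew-symmetric for a nonempty open set of $h$. After $n-q$ such steps, take an orthonormal basis of the remaining subspace as the rows of $A$.

Given (16), put $\mathcal X=\operatorname{ran}(M_{11}A^{\rm T})$ and let $Q$ be the orthogonal projector with kernel $\mathcal X$. Then $A$ has full row rank and $\mathcal X\cap\ker A=\{0\}$. The matrices $K_\pm=K(Q,\pm A)$ are nonsingular: a null vector $(x,s)$ has $Ax=0$ and $x^{\rm T}Qx=0$, so $x=0$ and then $s=0$.

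For $(x,s)\in\mathcal X\times\mathbb R^q$, we have $K_\pm(x,s)=\pm(A^{\rm T}s,-Ax)$. The first block of $M(A^{\rm T}s,-Ax)$ is $M_{11}A^{\rm T}s-M_{12}Ax$, which lies in $\mathcal X$. Hence $\mathcal X\times\mathbb R^q$ is invariant under $MK_+$ and $MK_-$, and the two restrictions are negatives of each other. They cannot both have their spectra in the open right half-plane, a contradiction. ∎

### D. Proof of Theorem 1

Lemma 1 gives $r\ge d$. Let $r=d$. By Lemmas 2 and 3, there is a nonsingular $K\in\mathcal K$ such that $M(0)K$ has an eigenvalue $\lambda_0\ne0$ with $\operatorname{Re}\lambda_0\le0$. Put $\zeta_0=-1/\lambda_0$, so that $\operatorname{Re}\zeta_0\ge0$. Take $\ell=\sigma$ in (8), write $E_k=E_k^{K,\sigma}$, and define

$$\Phi_\tau(\zeta)=I+\zeta M(\tau\zeta)N_K(\tau\zeta).$$

Below, $\tau$ is small, and the positive constants $c,C$ depend on neither $\tau$ nor $k$.

We first locate a weakly damped pole. Choose $\rho>0$ such that the disc $\mathcal B=\{|\zeta-\zeta_0|\le3\rho\}$ contains neither $0$ nor a zero of $\det\Phi_0$ other than $\zeta_0$. Let $j$ be the multiplicity of $\zeta_0$, and let $\gamma$ be the circle $|\zeta-\zeta_0|=2\rho$. By Rouché's theorem, $\det\Phi_\tau$ has exactly $j$ zeros in $\mathcal B$, all within $\rho$ of $\zeta_0$. Their sum is

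$$\frac1{2\pi\mathrm i}\oint_\gamma\zeta\,\frac{\partial_\zeta\det\Phi_\tau}{\det\Phi_\tau}\,d\zeta=j\zeta_0+O(\tau).$$

One of them, $\zeta_*$, therefore satisfies $\operatorname{Re}\zeta_*\ge-C\tau$, and hence

$$|1+\tau\zeta_*|\ge1-C\tau^2.\tag{17}$$

We next turn this pole into a finite-time bound. We may assume that $k=k_\epsilon$ is finite. Let $g$ be the rational continuation of

$$g(\zeta)=\tau\sum_{l\ge0}E_{k+l}(1+\tau\zeta)^{-l-1}.$$

It differs from $\tau(1+\tau\zeta)^k\hat E(\tau\zeta)$ by a polynomial. By (8), on $\mathcal B$,

$$g(\zeta)=g_0(\zeta)+(1+\tau\zeta)^kU_K(\tau\zeta)\,\Phi_\tau(\zeta)^{-1}(MV_K)(\tau\zeta),\tag{18}$$

where $g_0$ is analytic. All poles of $g$ are thus at distance at least $\rho$ from $\gamma$. On the interval $[1,2]$, (7) gives $\|g\|\le\epsilon$.

Write an entry of $g$ in lowest terms as $P(\zeta)/\prod_l(\zeta-\zeta_l)$. The degrees of the numerator and the denominator are at most the state dimension of one agent. On $[1,2]$ we have $|P|\le\epsilon\prod_l(2+|\zeta_l|)$. All norms on polynomials of bounded degree are equivalent, so the same bound holds on $\gamma$ with an extra factor $C$. On $\gamma$, the inequality $|\zeta-\zeta_l|\ge\rho$ implies $|\zeta-\zeta_l|\ge c(2+|\zeta_l|)$. Therefore $\|g\|\le C\epsilon$ on $\gamma$.

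By (18), the function $\Phi_\tau U_K^{-1}g$ is analytic on $\mathcal B$. The maximum principle bounds its value at $\zeta_*$ by $C\epsilon$. Multiply this value from the left by a unit row vector $w$ with $w\Phi_\tau(\zeta_*)=0$. The term containing $g_0$ disappears, and

$$|1+\tau\zeta_*|^k\,\big\|w\,(MV_K)(\tau\zeta_*)\big\|\le C\epsilon.$$

The second factor is at least $c$, because $M(0)V_K(0)$ is nonsingular. With (17) and $\tau\le2\sigma$, we obtain $\epsilon\ge c\exp(-C\sigma^2k_\epsilon)$. This is the claim after decreasing $c$. ∎

### E. Proof of Theorem 2

We interpret the algorithm as a proximal point method, following the viewpoint of [12]. The saddle operator of the Lagrangian $f(x)+u^{\rm T}h(x)+s^{\rm T}\mathcal C(x)$ is maximally monotone [16], and so is $\partial g^\star$. The remaining terms of (9) form a monotone affine map. Hence $\mathcal T_0$ is maximally monotone.

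At a zero of $\mathcal T_0$, all $s_i$ equal some $s^*$. Summing the fifth block over the agents gives $\sum_i\mathcal C_i(x_i)\in N_\Omega(s^*)$. Together with the first four blocks, this is the KKT system of (1). Conversely, a KKT point extends to a zero by taking $\nu=0$ and $(Dz)_i=\mathcal C_i(x_i)-\frac1m\sum_j\mathcal C_j(x_j)$.

Let $\mathcal R_0$ be the symmetric matrix of the quadratic form

$$\begin{aligned}&\|x\|^2_{\alpha^{-1}}+\|w\|^2_{\beta^{-1}}+2\|\lambda\|^2_{\chi^{-1}}-2\langle Rx,w\rangle-2\langle Bx,\lambda\rangle+\|u\|^2_{\delta^{-1}}\\&\quad+\|s\|^2_{\eta^{-1}}+\|z\|^2+\|\nu\|^2-\|D\nu\|^2_\eta+2\langle Ds,z+\nu\rangle.\end{aligned}$$

Since $\frac12\|Bx\|_\chi^2\le\sum_i\sum_{j\in\mathcal N_i}\chi_{ij}\|B_{ij}x_i\|^2$, condition (10) gives $\alpha^{-1}\succ R^{\rm T}\beta R+\frac12B^{\rm T}\chi B$. By the Schur complement, the first line is positive definite. Condition (10) also gives $D^2\preceq\operatorname{diag}(\sum_j\chi_{ij})\preceq\frac13\eta^{-1}$, and hence $\|D\nu\|_\eta^2\le\frac13\|\nu\|^2$. The second line is therefore at least

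$$\tfrac16\|s\|^2_{\eta^{-1}}+\|z+Ds\|^2+\tfrac23\big\|\nu+\tfrac32Ds\big\|^2.$$

Thus $\mathcal R_0\succ0$.

By the chain rule, the last two terms in Step 3 have at $x_{i,k+1}$ the same subdifferential as $u_{i,k+1}^{\rm T}h_i+s_{i,k+1}^{\rm T}\mathcal C_i$. Writing the projections and the proximal step as inclusions, we obtain

$$e_k\in\mathcal T_0\psi_{k+1}+\mathcal R_0(\psi_{k+1}-\psi_k),$$

where $e_k$ holds the subgradients of Step 3 in its first block and is zero elsewhere.

In the rest of this proof, norms are those of $\mathcal R_0$. The resolvent $\mathcal J=(I+\mathcal R_0^{-1}\mathcal T_0)^{-1}$ is firmly nonexpansive, and $\psi_{k+1}=\mathcal J\phi_k$ with $\phi_k=\psi_k+\mathcal R_0^{-1}e_k$. The numbers $\bar\varepsilon_k=\|\phi_k-\psi_k\|$ are summable and bound $\|\psi_{k+1}-\mathcal J\psi_k\|$. By [17, Theorem 1], proximal point iterations with summable errors converge to a zero whenever one exists. This proves the first claim.

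Let $\psi^*$ be a zero and $\varrho_k=\|\phi_k-\mathcal J\phi_k\|$. Firm nonexpansiveness gives

$$\varrho_k^2\le(\|\psi_k-\psi^*\|+\bar\varepsilon_k)^2-\|\psi_{k+1}-\psi^*\|^2,$$

so $\sum_k\varrho_k^2<\infty$. Nonexpansiveness gives $\varrho_{k+1}\le\varrho_k+2\bar\varepsilon_{k+1}$. For geometric tolerances, the sequence $\varrho_k+2\sum_{l>k}\bar\varepsilon_l$ is therefore nonincreasing and square-summable, so its square is $o(1/k)$. The second claim follows from $\mathcal R_0(\phi_k-\psi_{k+1})\in\mathcal T_0\psi_{k+1}$. ∎

### F. Proof of Lemma 4

For $\psi\in\mathcal H$, put $e=\mathbf KX+D(Y+\iota\nu)$, and let $\Pi$ be the orthogonal projector onto consensus vectors. Every $v$ in the range of $D$ satisfies $\|Dv\|\ge\sqrt{\sigma/2}\,\|v\|$, so $\|X-\Pi X\|\lesssim\|DX\|/\sqrt\sigma$. Averaging $e$ over the agents gives $\|\Pi X\|\le\kappa(\|e\|+\|X-\Pi X\|)$. Consequently,

$$\|X\|+\|D(Y+\iota\nu)\|\lesssim\frac\kappa{\sqrt\sigma}\big(\|DX\|+\|e\|\big).\tag{19}$$

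Normalize $\|\psi\|=1$, let $f=(\omega\mathcal R+\mathcal T)\psi$, and write $\|f\|=\sigma\rho^2$. We must show that $\kappa\rho$ is bounded below by an absolute constant. Suppose instead that $\kappa\rho$ is sufficiently small.

Since $\operatorname{Re}\omega=|\omega|^2/2$, the real part of $\langle\psi,f\rangle$ and (12) give

$$|\omega|+\|D\nu\|\lesssim\sqrt\sigma\rho,\qquad\|\nu\|\lesssim\rho.\tag{20}$$

The three blocks of $f$ read

$$e=f_1-\omega(\mathcal R\psi)_1,\qquad(1-\omega)DX=\omega Y-f_2,\qquad(1-\omega)\big(Ds-\tfrac13D^2\nu\big)=\omega\nu-f_3.\tag{21}$$

Put $\theta=|\omega|+\|f\|\lesssim\sqrt\sigma\rho$. By (21), $\|e\|+\|DX\|\lesssim\theta$, and (19) gives

$$\|X\|+\|D(Y+\iota\nu)\|\lesssim\kappa\theta/\sqrt\sigma\lesssim\kappa\rho.\tag{22}$$

Therefore $1\le\|X\|+\|Y+\iota\nu\|+2\|\nu\|\lesssim\kappa\rho+\kappa\theta/\sigma$. As $\kappa\rho$ is small, this forces $\sigma\lesssim\kappa\theta$, and so $\|f\|\lesssim\kappa\rho^2\theta$. It follows that

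$$0<\theta\le2|\omega|,\qquad\|f\|\lesssim\kappa\rho|\omega|.\tag{23}$$

Split $Y=(z',z)$ into its primal and dual blocks, and $e=(e^x,e^s)$ likewise. We first bound $z$. Subtracting the third equation in (21) from the dual block of the second gives

$$\omega(z-\nu)=\tfrac13(1-\omega)D^2\nu+O(\|f\|).$$

Take the inner product with $z+\nu$. By (20), (22) and (23),

$$|\omega|\,\big|\|z\|^2-\|\nu\|^2\big|\lesssim\|D(z+\nu)\|\,\|D\nu\|+\|f\|\lesssim\kappa\rho|\omega|.$$

Hence $\|z\|^2+\|\nu\|^2\lesssim\kappa\rho$.

To bound $z'$, we use the form (3) of the local matrices:

$$\langle x,e^x\rangle-\langle s,e^s\rangle=\sum_i\big(\langle x_i,Q_ix_i\rangle+2\operatorname{Re}\langle s_i,A_ix_i\rangle\big)+\langle Dx,z'\rangle-\langle Ds,z+\nu\rangle.$$

The sum over $i$ is real. Since $\omega/(1-\omega)=-\bar\omega$, (21) gives $DX=-\bar\omega Y+O(\|f\|)$. Taking imaginary parts, we obtain

$$|\operatorname{Im}\omega|\,\|z'\|^2\lesssim|\omega|\,\|z\|\,\|z+\nu\|+\|X\|\,\|e\|+\|f\|\lesssim\kappa\rho|\omega|.$$

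By (20), $|\omega|\le1$, so $|\operatorname{Im}\omega|\ge|\omega|/2$ and $\|z'\|^2\lesssim\kappa\rho$. Adding the bounds on $X,z',z,\nu$ gives $1\lesssim\kappa\rho$, which is impossible when $\kappa\rho$ is sufficiently small. For $q=0$, the blocks $s,z,\nu$ are absent and the same argument applies. ∎

### G. Proof of Theorem 3

The initial deviation is the negative of the fixed point, so $\|\psi_0\|\lesssim\kappa\|b\|/\sqrt\sigma$. For FDOA, (11), (12) and (19) hold with the block $\nu$ deleted. For both algorithms, (11) and (12) give

$$\|\psi_k\|_{\mathcal R}^2+\|\psi_k-\psi_{k-1}\|_{\mathcal R}^2\le\|\psi_{k-1}\|_{\mathcal R}^2.\tag{24}$$

(i) By (19) and (11), FDOA satisfies

$$\|X_k\|\lesssim\frac\kappa{\sqrt\sigma}\|\psi_k-\psi_{k-1}\|,\qquad\|\psi_k\|\lesssim\frac\kappa\sigma\|\psi_k-\psi_{k-1}\|.$$

The second bound and (24) imply $\|\psi_k\|\lesssim e^{-c\sigma^2k/\kappa^2}\|\psi_0\|$ for an absolute constant $c>0$. The differences $\psi_k-\psi_{k-1}$ also obey (11), so their $\mathcal R$-norms are nonincreasing. Summing (24) then gives $\frac k2\|\psi_k-\psi_{k-1}\|_{\mathcal R}^2\le\|\psi_{\lfloor k/2\rfloor}\|_{\mathcal R}^2$. Hence

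$$\|X_k\|\lesssim\frac{\kappa^2}{\sigma\sqrt k}\,e^{-c\sigma^2k/(2\kappa^2)}\,\|b\|.$$

For $k\ge\kappa^2/\sigma^2$, the first factor is at most $\kappa$. This proves (i).

(ii) We use a discrete version of the cutoff argument that converts resolvent bounds into semigroup decay [13], [14]. For an integer $N\ge1$, let $\theta_k=\max\{0,N-|k-N|\}$ and $u_k=\theta_k\psi_k$. By (11),

$$\mathcal R(u_k-u_{k-1})+\mathcal Tu_k=(\theta_k-\theta_{k-1})\mathcal R\psi_{k-1}.$$

Both sides have finite support. Take Fourier series in $k$, apply Lemma 4 with $\omega=1-e^{-\mathrm i\phi}$ at each frequency $\phi$, and use Parseval's identity. Together with (24), this gives

$$\tfrac23N^3\|\psi_{2N}\|_{\mathcal R}^2\le\sum_k\theta_k^2\|\psi_k\|_{\mathcal R}^2\lesssim\frac{\kappa^4}{\sigma^2}\sum_{k=1}^{2N}\|\psi_{k-1}\|_{\mathcal R}^2\le\frac{2N\kappa^4}{\sigma^2}\|\psi_0\|_{\mathcal R}^2.$$

If $N$ is a sufficiently large absolute multiple of $\kappa^2/\sigma$, the $\mathcal R$-norm is at least halved in $2N$ iterations. The same holds from any starting time. After $O(\log(\kappa/(\sigma\epsilon)))$ such blocks, the error is at most $\epsilon\|b\|$ and stays so by (24). ∎
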